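# The Critical Momentum of Nesterov's Method with the Polyak Step Size Is 1/3 + Θ(1/√(ln κ)) on Smooth Strongly Convex Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized Polyak step size of Wang, Johansson and Zhang adapts the learning rate of a momentum method and leaves the momentum parameter $\beta$ to the user. Its Nesterov version, ALR-NAG, performs well on a least-squares test but was proposed without a convergence guarantee. This paper determines how large a constant $\beta$ it tolerates on smooth strongly convex functions with condition number $\kappa$, in the worst case over all dimensions. There are absolute constants $c,C>0$ such that the following holds for large $\kappa$. If $\beta\le 1/3+c/\sqrt{\ln\kappa}$, the method converges linearly at the rate $1-c/\kappa$. If $\beta\ge 1/3+C/\sqrt{\ln\kappa}$, there is a function on which an open set of starting points is attracted to a non-optimal cycle. Thus the classical bound $1/3$ for inertial fixed-point iterations can be exceeded for every $\kappa$, but only by a margin of order $1/\sqrt{\ln\kappa}$. We also show that no constant momentum, even one chosen with knowledge of $\kappa$, gives ALR-NAG an accelerated worst-case rate.

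## 1. Introduction

We study the problem
$$\min_{x\in\mathbb R^d} f(x),$$
where $f$ is smooth and convex, a minimizer $x^*$ exists, and the value $f^*=f(x^*)$ is known. The Polyak step size (Polyak, 1987) uses $f^*$ in place of the smoothness constant. On strongly convex problems with condition number $\kappa$, it gives gradient descent the worst-case rate $1-\Theta(1/\kappa)$ (Hazan & Kakade, 2019; He et al., 2025). Nesterov momentum with a tuned constant step size has the faster rate $1-\Theta(1/\sqrt\kappa)$ (Nesterov, 2003), so it is natural to combine the two.

Wang, Johansson and Zhang (2023) derive Polyak step sizes for three kinds of momentum from one principle. For the moving averaged gradient (ALR-MAG), they prove linear convergence for every $\beta\in(0,1)$. For Nesterov momentum (ALR-NAG), the principle gives a particularly simple rule: extrapolate, then take an ordinary Polyak step.

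### 1.1 Motivation

The evidence for ALR-NAG in Wang et al. (2023, Appendix A) is a least-squares experiment with $\kappa=10^4$. There it is more accurate than optimally tuned Nesterov momentum and depends less on the choice of $\beta$. This raises two questions. Does the guarantee for all $\beta$ extend from ALR-MAG to ALR-NAG? Does some $\beta$ give an accelerated rate?

The theory of inertial fixed-point iterations gives convergence for $\beta<1/3$. It uses only the position of each step relative to the minimizer, and ignores the fact that all steps come from one convex function. That fact can matter a great deal: with the step size $1/L$, Nesterov's method converges on $L$-smooth strongly convex functions for every constant $\beta\in[0,1)$. We determine how much it matters for the Polyak step size.

### 1.2 Contribution

**The critical momentum.** We prove matching bounds for deterministic ALR-NAG with constant momentum and the exact value of $f^*$.

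(i) On smooth, convex and semi-strongly convex functions, ALR-NAG converges at the rate $1-c/\kappa$ whenever $\beta\le 1/3+c/\sqrt{\ln\kappa}$ (Theorem 4.5).

(ii) For every $\beta\in(1/3,1)$, we construct a smooth strongly convex function on which ALR-NAG has an attracting cycle. The cycle attracts an open set of starting points with zero initial velocity. Both $\ln\kappa$ and the dimension are $O((3\beta-1)^{-2})$ (Theorem 4.6). By (i), this order of $\ln\kappa$ is optimal as $\beta\downarrow1/3$.

**No acceleration.** For large $\kappa$, no $\beta\in[0,1)$ has a worst-case rate better than $1-O(1/\kappa)$ (Theorem 4.8). Hence the rate in (i) also has the optimal order.

## 2. Adaptive Step Size for Nesterov Momentum

Define the Polyak map
$$T(y)=y-\frac{f(y)-f^*}{\|\nabla f(y)\|^2}\nabla f(y),$$
with $T(y)=y$ when $\nabla f(y)=0$. For $\beta\in[0,1)$, ALR-NAG is the iteration
$$y_k=x_k+\beta(x_k-x_{k-1}),\qquad x_{k+1}=T(y_k),\qquad k\ge1. \tag{1}$$
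Unless stated otherwise it starts from rest, that is, $x_0=x_1$. We write
$$v_k=x_k-x_{k-1},\qquad a_k=v_{k+1}-v_k,\qquad n_k=y_k-x_{k+1},\qquad \Delta_k=f(y_k)-f^*.$$
These quantities satisfy
$$-n_k=v_{k+1}-\beta v_k=(1-\beta)v_k+a_k,\qquad y_k-y_{k-1}=v_k+\beta a_{k-1}. \tag{2}$$
If $\Delta_k>0$, then $\nabla f(y_k)=\Delta_kn_k/\|n_k\|^2$, and convexity gives
$$f(z)-f^*\ge \frac{\Delta_k}{\|n_k\|^2}\langle n_k,z-x_{k+1}\rangle\qquad\text{for all }z. \tag{3}$$

Our first example shows that cycles occur for ordinary parameter values. It follows the roots-of-unity construction of Goujaud et al. (2023). Unlike our main construction, it needs a nonzero initial velocity.

**Example 1.** For $\beta=0.9$, there is a smooth strongly convex function on $\mathbb R^2$ with $\kappa=300$ on which (1) has an orbit of period five.

*Proof.* By Taylor et al. (2017), finitely many triples $(y_i,g_i,f_i)$ are points, gradients and values of an $L$-smooth $\mu$-strongly convex function if and only if, for all $i,j$,
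$$f_i-f_j-\langle g_j,y_i-y_j\rangle\ge\frac\mu2\|y_i-y_j\|^2+\frac{\|g_i-g_j-\mu(y_i-y_j)\|^2}{2(L-\mu)}.$$
Identify $\mathbb R^2$ with $\mathbb C$. Let $\zeta=e^{2\pi\mathrm i/5}$ and $\gamma=1-\zeta/(1+\beta-\beta\bar\zeta)\approx0.6089-0.3800\,\mathrm i$. Take the triples $(0,0,0)$ and $(\zeta^k,\gamma\zeta^k,|\gamma|^2)$. The conditions reduce to
$$\mu+\frac{|\gamma-\mu|^2}{L-\mu}\le\min\Big\{2|\gamma|^2,\ 2(\operatorname{Re}\gamma-|\gamma|^2),\ \operatorname{Re}\gamma-|\operatorname{Im}\gamma|\cot\frac\pi5\Big\}.$$
For $\mu=0.04$ and $L=12$, the left side is below $0.080$ and the right side is above $0.085$. The Polyak step size at $y_k=\zeta^k$ equals $1$. Hence $x_{k+1}=(1-\gamma)\zeta^k$, and $(1+\beta)x_{k+1}-\beta x_k=\zeta^{k+1}$. ∎

## 3. Related Work

**Polyak step sizes with momentum.** Barré et al. (2020) obtain acceleration by using $f^*$ to set the momentum, while the step size uses $L$. Goujaud et al. (2022) adapt both parameters on quadratics. Oikonomou and Loizou (2024) analyze Polyak step sizes for stochastic heavy ball. These methods differ from (1). For $\beta=0$, He et al. (2025) prove that the rate $1-\Theta(1/\kappa)$ is tight, using a zigzag orbit on a planar quadratic, and show that this orbit is unstable. Our proof of Theorem 4.8 extends their example to $\beta\le1/2$. The cycles of Theorem 4.6, in contrast, are stable.

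**Inertial fixed-point iterations.** The bound $1/3$ goes back to Alvarez and Attouch (2001). The closest positive result known to us is that of Maulén, Fierro and Peypouquet (2022) for quasi-nonexpansive operators. It applies to (1), since $2T-\mathrm{Id}$ is quasi-nonexpansive, and it covers $\beta<1/3$. Their condition for quasi-contractions changes this bound by at most $O(1/\kappa)$ in our setting. The energy in Section 4.1 comes from this literature. We also center it at earlier query points, and combine the resulting estimates across many level sets. Cortild and Peypouquet (2024) test the sharpness of such parameter conditions on planar rotations. These are not Polyak maps of convex functions.

**Lower bounds for momentum methods.** For constant step sizes, Lessard et al. (2016) and Goujaud et al. (2023) construct cycles of heavy ball. Pokutta and Stellato (2026) and Pasechnyuk-Vilensky and Takáč (2026) obtain exact worst-case rates from orthogonal sums of spirals. The expanding part of our cycle is a spiral of this kind. The function values decrease along it, so the additional task is to close it into a loop that one convex function can realize.

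## 4. Preliminaries and Convergence Analysis

A function is $L$-smooth if its gradient is $L$-Lipschitz, and $\mu$-strongly convex if $f-\frac\mu2\|\cdot\|^2$ is convex. Our positive result needs only the weaker growth condition used by Wang et al. (2023).

**Definition 4.1.** The function $f$ is semi-strongly convex with constant $\mu>0$ if $f(x)-f^*\ge\frac\mu2\|x-x^*\|^2$ for all $x$. In particular, $x^*$ is unique.

In both cases we put $\kappa=L/\mu$. Throughout, $\delta=\max\{3\beta-1,0\}$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. The proofs of the lemmas and theorems are in the appendix.

### 4.1 Convergence beyond One Third

For $z\in\mathbb R^d$, define
$$E_k(z)=\|x_k-z\|^2-\beta\|x_{k-1}-z\|^2+(1-\beta)\|v_k\|^2,\qquad E_k=E_k(x^*).$$

**Lemma 4.2.** Let $f$ be convex and $L$-smooth, and let $0\le\beta\le0.35$. For all $z$ and $k\ge1$,
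$$\tfrac1{12}\big(\|x_k-z\|^2+\|v_k\|^2\big)\le E_k(z)\le\|x_k-z\|^2+\|v_k\|^2, \tag{4}$$
$$E_{k+1}\le E_k+(3\beta-1)\|v_k\|^2-\beta\|a_k\|^2-\Delta_k/L. \tag{5}$$
If $\Delta_k>0$, then also
$$E_{k+1}(z)\le E_k(z)+\delta\|v_k\|^2+2\,\frac{f(z)-f^*}{\Delta_k}\|n_k\|^2. \tag{6}$$

By (5), when $\beta$ is slightly above $1/3$ the energy can grow only while the velocity is nearly constant. The next lemma shows that such motion quickly lowers the function value.

**Lemma 4.3.** Let $f$ be convex and $L$-smooth, let $1/4\le\beta\le0.35$, and let $k\ge2$. If $10(\|a_{k-1}\|+\|a_k\|)<\|v_k\|$, then $0<\Delta_k\le\Delta_{k-1}/2$.

At a fixed distance from $x^*$, there is room for only $O(\ln\kappa)$ consecutive halvings. This is not yet enough for the sharp bound, because $\Delta_k$ can jump back up in one step. Using (6), we show that the iterates cannot travel far from a sublevel set unless they leave it with a large change of velocity. The outcome is the following Poincaré-type inequality along trajectories.

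**Lemma 4.4.** Let $f$ be convex, $L$-smooth and semi-strongly convex, with $\kappa\ge3$. Let $1/4\le\beta\le0.35$ and $\delta\sqrt{\ln\kappa}\le1$. Suppose that $\mathcal E:=E_{k_0}>0$ and that $\mathcal E/2\le E_k\le2\mathcal E$ for all $k\in W=\{k_0,\dots,k_1-1\}$. Then
$$\sum_{k\in W}\|v_k\|^2\le C\sqrt{\ln\kappa}\,\Big(\mathcal E+\sum_{k\in W}\|a_k\|^2\Big).$$

Combining this inequality with (5) gives our convergence theorem.

**Theorem 4.5.** There are absolute constants $c,C>0$ with the following property. Let $f$ be convex, $L$-smooth and semi-strongly convex, with $\kappa\ge3$. If
$$0\le\beta\le\frac13+\frac c{\sqrt{\ln\kappa}},$$
then ALR-NAG satisfies
$$\|x_k-x^*\|^2\le C(1-c/\kappa)^k\|x_1-x^*\|^2\qquad\text{for all }k\ge1.$$

### 4.2 Attracting Cycles

Our main construction shows that this range of $\beta$ cannot be enlarged, apart from the value of $c$.

**Theorem 4.6.** There is an absolute constant $C$ with the following property. For every $\beta\in(1/3,1)$, there is an $L$-smooth $\mu$-strongly convex function $f:\mathbb R^d\to\mathbb R$ with
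$$d\le\frac C{(3\beta-1)^2},\qquad \ln\frac L\mu\le\frac C{(3\beta-1)^2},$$
on which (1) has a periodic orbit whose points $x_k,y_k$ all differ from $x^*$. For every $x_1$ in a nonempty open set, ALR-NAG started from rest converges to this orbit.

The orbit spirals away from $x^*$ for $\Theta(\delta^{-2})$ steps, while the function value decreases geometrically. It then takes one long step toward $x^*$, overshoots into a region of large function values, comes to rest, and starts again. We choose the curvature of $f$ so that $T$ is almost constant near each query point, which makes the orbit attracting.

Call $\beta$ *safe for $\kappa$* if ALR-NAG converges to $x^*$ from every starting point, on every smooth strongly convex function with $L/\mu\le\kappa$, in every dimension. Theorems 4.5 and 4.6 immediately give the following.

**Corollary 4.7.** Let $\kappa\ge3$. Every $\beta\in[0,\,1/3+c/\sqrt{\ln\kappa}]$ is safe for $\kappa$, and no $\beta<1$ with $\beta\ge1/3+C/\sqrt{\ln\kappa}$ is safe. Hence the critical momentum, defined as the infimum of the unsafe values, is
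$$\frac13+\Theta\Big(\frac1{\sqrt{\ln\kappa}}\Big)\qquad\text{as }\kappa\to\infty.$$

Without a bound on $\kappa$, the threshold is exactly $1/3$. Indeed, for $\beta\le1/3$, summing (5) gives $\sum_k\Delta_k\le L\|x_1-x^*\|^2$ on every smooth convex function. For $\beta>1/3$, Theorem 4.6 gives a run with $\inf_k\Delta_k>0$.

### 4.3 No Choice of Momentum Accelerates

**Theorem 4.8.** There is an absolute constant $\kappa_0$ with the following property. For every $\kappa\ge\kappa_0$ and every $\beta\in[0,1)$, there are a $\kappa$-smooth $1$-strongly convex function and a starting point for which ALR-NAG satisfies
$$\liminf_{k\to\infty}\|x_k-x^*\|^{1/k}\ge1-300/\kappa.$$

These results do not contradict the experiment of Wang et al. (2023). The function in Theorem 4.6 is not quadratic, and the quadratic example used for Theorem 4.8 has a specially chosen starting point.

## 5. Conclusion

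The convergence guarantee that ALR-MAG has for all momentum parameters does not extend to ALR-NAG. On smooth strongly convex functions of arbitrary dimension, the critical momentum of ALR-NAG is $1/3+\Theta(1/\sqrt{\ln\kappa})$, and its best worst-case rate is $1-\Theta(1/\kappa)$. We have not optimized the constants, and our proofs make them far too pessimistic for numerical use. The leading constant, the threshold in a fixed dimension, and the threshold on quadratics are not determined here.

## A. Proofs of Section 4.1

We translate so that $x^*=0$ and $f^*=0$.

**Proof of Lemma 4.2.** Substituting $x_{k-1}=x_k-v_k$ gives
$$E_k(z)=(1-\beta)\|x_k-z\|^2+2\beta\langle x_k-z,v_k\rangle+(1-2\beta)\|v_k\|^2.$$
This quadratic form has eigenvalues $1-\beta(3\pm\sqrt5)/2$. They lie in $[1/12,1]$, which proves (4).

Let $\phi_k=\|x_k-z\|^2$. Expanding squares gives
$$2\langle v_{k+1},x_{k+1}-z\rangle=\phi_{k+1}-\phi_k+\|v_{k+1}\|^2,$$
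$$2\langle v_k,x_{k+1}-z\rangle=\phi_k-\phi_{k-1}+2\|v_k\|^2+\|v_{k+1}\|^2-\|a_k\|^2.$$
Subtracting $\beta$ times the second identity from the first and using (2), we get
$$E_{k+1}(z)-E_k(z)=(3\beta-1)\|v_k\|^2-\beta\|a_k\|^2-2\langle n_k,x_{k+1}-z\rangle.$$
Now (6) follows from (3).

For (5), we use $\langle\nabla f(y_k),y_k\rangle\ge\Delta_k+\|\nabla f(y_k)\|^2/(2L)$ (Nesterov, 2003, Theorem 2.1.5). If $\Delta_k>0$, it gives
$$\langle n_k,x_{k+1}\rangle=\frac{\Delta_k}{\|\nabla f(y_k)\|^2}\big(\langle\nabla f(y_k),y_k\rangle-\Delta_k\big)\ge\frac{\Delta_k}{2L}.$$
If $\Delta_k=0$, then $n_k=0$ and the same bound holds. ∎

We will also use two consequences of (4):
$$E_k\le2\|y_k\|^2+2\|v_k\|^2,\qquad \|y_k\|^2\le24E_k. \tag{7}$$

**Proof of Lemma 4.3.** Consider the vectors
$$-n_k=(1-\beta)v_k+a_k,\qquad y_k-y_{k-1}+n_k=\beta v_k+\beta a_{k-1}-a_k.$$
Each has the form $tv_k+e$ with $t\ge1/4$ and $\|e\|<\|v_k\|/10$. So each is nonzero and makes an angle less than $\arcsin(0.4)<\pi/4$ with $v_k$. In particular $\Delta_k>0$, and the two vectors have a positive inner product. That inner product equals $\langle n_k,y_{k-1}-x_{k+1}\rangle-2\|n_k\|^2$. Applying (3) with $z=y_{k-1}$ gives $\Delta_{k-1}\ge2\Delta_k$. ∎

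**Proof of Lemma 4.4.** Put $V=\sum_W\|v_k\|^2$ and $A=\sum_W\|a_k\|^2$.

*Step 1: excursions above a level.* Fix $\lambda>0$. An *excursion above $\lambda$* is a maximal set $J$ of consecutive indices in $W$ on which $\Delta_k>\lambda$. Let $\operatorname{diam}J=\max_{i,j\in J}\|x_i-x_j\|$. We claim that
$$\sum_J(\operatorname{diam}J)^2\le C\Big(\mathcal E+A+\delta V+\sum_{k\in W:\,\Delta_k>\lambda}\frac\lambda{\Delta_k}\|n_k\|^2\Big). \tag{8}$$

Let $j$ be the first index of $J$. If $j=k_0$, take $z=0$, so that $E_j(z)=\mathcal E$. Otherwise take $z=y_{j-1}$. In that case $\Delta_{j-1}\le\lambda<\Delta_j$, so Lemma 4.3 forces $\|v_j\|\le10(\|a_{j-1}\|+\|a_j\|)$. Since $x_j-z=(1-\beta)v_j+\beta a_{j-1}$, inequality (4) gives
$$E_j(z)\le C(\|a_{j-1}\|^2+\|a_j\|^2).$$
In both cases $f(z)\le\lambda$. By (4) and (6),
$$(\operatorname{diam}J)^2\le48\max_{k\in J}E_k(z)\le48\Big(E_j(z)+\sum_{k\in J}\Big[\delta\|v_k\|^2+\frac{2\lambda}{\Delta_k}\|n_k\|^2\Big]\Big).$$
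The excursions are disjoint, as are the pairs $\{j-1,j\}$, and at most one excursion starts at $k_0$. Summing over $J$ proves (8).

*Step 2: blocks.* Fix an integer $m\ge2$. Split $W$ into blocks of $2m$ consecutive indices and a remainder of fewer than $2m$ indices. By (4), the remainder contributes at most $48m\mathcal E$ to $V$.

For a block $B=\{b,\dots,b+2m-1\}$, let $\theta=\|v_b\|$ and $\alpha=\sum_B\|a_k\|$. Call $B$ *straight* if $\alpha<\theta/20$. If $B$ is not straight, then $\|v_k\|\le21\alpha$ on $B$, and the Cauchy–Schwarz inequality gives
$$\sum_B\|v_k\|^2\le Cm^2\sum_B\|a_k\|^2.$$
Such blocks contribute at most $Cm^2A$ in total.

*Step 3: assigning a level to a straight block.* Let $B$ be straight. Then $\|v_k-v_b\|<\theta/20$ on $B$, and Lemma 4.3 applies at each $k\in B\setminus\{b\}$. So $\Delta_k$ is positive on $B$ and at least halves at each step.

Let $k=b+m$ and $\Delta=\Delta_{k-1}$. Semi-strong convexity gives $\|y_{k-1}\|^2,\|y_k\|^2\le2\Delta/\mu$. By (2), $\|y_k-y_{k-1}\|\ge0.9\|v_k\|$, so $\|v_k\|^2\le10\Delta/\mu$. Hence (7) gives $\mathcal E/2\le E_k\le24\Delta/\mu$. Smoothness and (7) also give $\Delta\le24L\mathcal E$. Thus
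$$\mu\mathcal E/48\le\Delta\le24L\mathcal E.$$

Define the levels $\lambda_i=24L\mathcal E\,2^{-mi}$. Assign to $B$ the index $i\ge1$ for which $\lambda_i<\Delta\le\lambda_{i-1}$. It satisfies
$$i\le I:=1+\log_2(1152\kappa)/m.$$
The first $m$ indices of $B$ lie in one excursion $J$ above $\lambda_i$, whereas $\Delta_{b+2m-1}\le2^{-m}\Delta\le\lambda_i$. Therefore different straight blocks with the same index $i$ give different excursions.

Finally, $\operatorname{diam}J\ge\|x_{b+m-1}-x_b\|\ge0.95(m-1)\theta\ge m\theta/3$. It follows that
$$\sum_B\|v_k\|^2\le3m\theta^2\le\frac{27}m(\operatorname{diam}J)^2.$$

*Step 4: summing over levels.* For each $k$ we have $\sum_{i:\lambda_i<\Delta_k}\lambda_i/\Delta_k\le2$. By (2), $\sum_W\|n_k\|^2\le2V+2A$. Applying (8) at the levels $\lambda_i$ with $1\le i\le I$ shows that the straight blocks contribute at most
$$\frac Cm\big(I(\mathcal E+A+\delta V)+V+A\big).$$
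Adding the three contributions, we find an absolute constant $C_1\ge1$ such that
$$V\le C_1\Big(m^2+\frac{\ln\kappa}{m^2}\Big)(\mathcal E+A)+C_1\Big(\frac1m+\frac{\delta\ln\kappa}{m^2}\Big)V.$$
Choose $m=\lceil4C_1(\ln\kappa)^{1/4}\rceil$. Since $\delta\sqrt{\ln\kappa}\le1$, the last term is at most $V/2$, and the lemma follows. ∎

**Proof of Theorem 4.5.** If $\beta\le1/4$, then (5) and (7) give
$$E_{k+1}\le E_k-\frac14\|v_k\|^2-\frac1{2\kappa}\|y_k\|^2\le\Big(1-\frac1{4\kappa}\Big)E_k.$$

Now let $\beta\ge1/4$. Take $c$ small enough that $\beta\le0.35$ and $C_2\delta\sqrt{\ln\kappa}\le1/8$, where $C_2\ge1$ is the constant of Lemma 4.4. Fix $k_0$ and put $\mathcal E=E_{k_0}$. If $\mathcal E=0$, the method stays at $x^*$. Otherwise, let $W$ be any window as in Lemma 4.4, with sums $V$ and $A$ as above. Then $\delta V\le(\mathcal E+A)/8$, so summing (5) over $W$ gives
$$E_{k_1}+\frac A8+\frac1{2\kappa}\sum_W\|y_k\|^2\le\frac98\mathcal E. \tag{9}$$
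By induction on $k_1$, the energy stays at most $9\mathcal E/8$ until it first drops below $\mathcal E/2$.

Moreover, (9) gives $A\le9\mathcal E$, so $V\le C\sqrt{\ln\kappa}\,\mathcal E$. By (7) and (9),
$$|W|\,\frac{\mathcal E}2\le\sum_WE_k\le2\sum_W\|y_k\|^2+2V\le C\kappa\mathcal E.$$
The drop therefore occurs within $C\kappa$ steps. Repeating the argument yields $E_k\le C(1-c/\kappa)^kE_1$, after decreasing $c$ if necessary. In both cases, (4) and $v_1=0$ finish the proof. ∎

## B. Proofs of Section 4.2

Fix $\beta\in(1/3,1)$ and put
$$s=\frac{3\beta-1}8\in\Big(0,\frac14\Big),\qquad r=1+s^2.$$
We build an expanding spiral, close it into a loop, and realize the loop by a function.

### B.1 An Expanding Spiral

**Lemma B.1.** For every $N\ge2$ there are $w_0,\dots,w_N\in\mathbb R^{N+1}$ with $\|w_k\|=r^{k-N}$, such that $\langle w_N,w_k\rangle$ is positive and increasing in $k$, and the following holds. Put $\bar y_k=(1+\beta)w_k-\beta w_{k-1}$ and $\bar n_k=\bar y_k-w_{k+1}$. For $1\le k\le N-1$:

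(i) $\langle\bar n_k,w_{k+1}\rangle\ge\frac12s^2\|w_k\|^2$;

(ii) $\langle\bar n_k,w_j\rangle\le0$ for $k+2\le j\le N$;

(iii) $\langle\bar n_k,\bar y_j\rangle\le0$ for $k+1\le j\le N$;

(iv) $\|\bar n_k\|\ge\frac14\sqrt s\,\|w_k\|$.

In addition, $\|w_{k+1}-w_k\|\le2\sqrt s\,\|w_k\|$ for $0\le k\le N-1$.

*Proof.* Define $\omega\in(0,\ln2)$ by $\cosh\omega=1+s$, and let $K(t)=1/\cosh(\omega t)$. The kernel $K$ is positive definite, because
$$\frac1{\cosh t}=\int_{\mathbb R}\frac{e^{\mathrm itu}}{2\cosh(\pi u/2)}\,du.$$
So there are unit vectors $\xi_0,\dots,\xi_N\in\mathbb R^{N+1}$ with $\langle\xi_i,\xi_j\rangle=K(i-j)$. Set $w_k=r^{k-N}\xi_k$. Then $\langle w_N,w_k\rangle=r^{k-N}K(N-k)$ is positive and increasing.

*Properties of the kernel.* Let
$$D(t)=K(t-1)-K(t)=\frac{2\sinh(\omega/2)\sinh(\omega(t-\frac12))}{\cosh(\omega t)\cosh(\omega(t-1))}.$$
Since $\sinh$ is log-concave on $(0,\infty)$ and $\cosh$ is log-convex, $D$ is log-concave for $t>1/2$. Thus $q(t)=D(t+1)/D(t)$ is nonincreasing for $t\ge1$, and $q(t)\ge e^{-\omega}\ge1/2$. Summing gives $K(t+1)\ge K(t)/2$ for integers $t\ge0$.

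We have $D(1)=-D(0)=s/(1+s)\ge4s/5$, and
$$q(1)=\frac{3+2s}{1+4s+2s^2},\qquad q(2)=\frac{5+10s+4s^2}{(3+2s)(1+8s+4s^2)}.$$
With $\beta=(1+8s)/3$, these formulas imply
$$2s\le\beta q(1)-1\le\beta/r,\qquad \beta q(2)<1. \tag{10}$$
The first inequality reduces to $8-14s-12s^2\ge0$. For the second, note that $\beta(q(1)-1)\le\frac{2+14s}{3+12s}\le\frac{11}{12}$ and $\beta-\beta/r\le\frac1{16}$. For the third, note that $\beta q(2)\le\frac{5+10s+4s^2}{9+6s}<1$.

*Proof of (i) and (ii).* For $t\ge0$, direct expansion gives $\langle\bar n_k,\xi_{k+t}\rangle=\|w_k\|H(t)$. Here $H=F-s^2G$, with
$$F(t)=\beta D(t+1)-D(t),$$
$$G(t)=K(t-1)-\frac\beta rK(t+1)=D(t)+D(t+1)+\Big(1-\frac\beta r\Big)K(t+1)\in[0,1].$$
By (10), $H(1)\ge2sD(1)-s^2\ge s^2/2$, which proves (i). For $t\ge2$ we have $H(t)\le F(t)=-D(t)(1-\beta q(t))<0$, which proves (ii).

*Proof of (iii).* Let $\chi=\beta/((1+\beta)r)\le1/2$. Statement (iii) follows from
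$$H(t)\le\chi H(t-1)\qquad(t\ge1). \tag{11}$$
The second formula for $G$ shows that $G(t)\ge G(t-1)/2$ for all $t\ge1$. It therefore suffices to prove $F(t)\le\chi F(t-1)$.

- For $t=1$, (10) gives $F(1)\le\beta D(1)/r=\chi F(0)$.
- For $t=2$, we have $F(2)<0<F(1)$.
- For $t\ge3$, the properties of $q$ give $-F(t)\ge-F(t-1)/2>0$.

*The norm bounds.* Since $rD(1)\le s$,
$$\|w_{k+1}-w_k\|^2=(s^4+2rD(1))\|w_k\|^2\le4s\|w_k\|^2.$$
By (11) with $t=1$,
$$\frac{\langle\bar n_k,w_k-w_{k+1}\rangle}{\|w_k\|^2}=H(0)-rH(1)\ge\frac{H(0)}{1+\beta}\ge D(1)-s^2\ge\frac s2.$$
The Cauchy–Schwarz inequality now gives (iv). ∎

### B.2 Closing the Loop

**Lemma B.2.** There are $N\le C/s^2$ and a sequence $(x_k)_{k\in\mathbb Z}$ in $\mathbb R^{N+1}$ of period $N+4$ with the following properties. Put $y_k=(1+\beta)x_k-\beta x_{k-1}$ and $n_k=y_k-x_{k+1}$. Then:

(a) $x_{-2}=x_{-1}$ and $y_{-3}=y_{-2}$, and $\|x_k\|\le2$ and $\|y_k\|\le3$ for all $k$;

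(b) $\langle n_k,y_j-x_{k+1}\rangle\le0$ for $-2\le k<j\le N$;

(c) $\langle n_k,x_{k+1}\rangle\ge cs^2$ and $\|n_k\|\ge c\sqrt s$ for $-2\le k\le N$;

(d) $\|y_k-y_{k-1}\|\le10\sqrt s$ for $1/s\le k\le N$.

*Proof.* For a constant $M\ge1$ to be fixed, set
$$N=\lceil M/s^2\rceil+1,\qquad p=\frac\beta{2+3\beta}\in\Big[\frac19,\frac15\Big],\qquad S=\sum_{i=0}^{N-1}\beta^i,\qquad\sigma=\frac p{S+1/2}.$$
Take the vectors $w_k$ of Lemma B.1. Put $U=w_N$, which is a unit vector, and $\epsilon=\|w_1\|\le e^{-M/2}$.

If $\beta\le1/2$, then $S\le2$. Otherwise $s\ge1/16$ and $S\le N\le256M+2$. In both cases $\sigma\ge1/(9(256M+3))$. We can therefore fix $M$, independently of $\beta$, so that
$$\epsilon\le\sigma^2/400.$$
With this choice, $\sigma$ and $\|w_k\|\ge e^{-M-1}$ are bounded below by absolute constants.

For $0\le k\le N+1$, let $u_k=\sigma\big(\sum_{i=0}^{k-1}\beta^i-S\big)$. This sequence is increasing, and
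$$u_0=-p+\sigma/2,\qquad u_N=0,\qquad u_{k+1}-u_k=\sigma\beta^k,\qquad |u_k|\le1/5.$$
Define one period by
$$x_{-3}=pU,\qquad x_{-2}=x_{-1}=-pU,\qquad x_k=w_k+u_kU\quad(0\le k\le N).$$
Using $x_{-4}=x_N=U$ and the definition of $p$, we obtain the following table.

| $k$ | $y_k$ | $n_k$ |
|---|---|---|
| $-3,\,-2$ | $-(1+2\beta)pU$ | $-2\beta pU$ |
| $-1$ | $-pU$ | $-\frac\sigma2U-w_0$ |
| $0$ | $(1+\beta)w_0+(u_0+\frac{\beta\sigma}2)U$ | $-\sigma(1-\frac\beta2)U+(1+\beta)w_0-w_1$ |
| $1,\dots,N-1$ | $\bar y_k+u_{k+1}U$ | $\bar n_k$ |
| $N$ | $\bar y_N+u_{N+1}U$ | $y_N-pU$ |

Since $\|\bar y_k\|\le2$, this proves (a). The monotonicity of $\langle U,w_j\rangle$ gives $\langle U,\bar y_j\rangle\ge\langle U,w_j\rangle>0$. Hence
$$\langle U,y_0\rangle\ge u_0+\beta\sigma/2,\qquad\langle U,y_j\rangle\ge u_{j+1}\ \ (1\le j\le N),\qquad\langle U,y_N\rangle\ge1. \tag{12}$$
We check (b) and the first part of (c) in five cases.

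*Case $k=-2$.* By (12) and the table, $\langle U,y_j\rangle\ge-p$ for $-1\le j\le N$. This is (b). Also $\langle n_{-2},x_{-1}\rangle=2\beta p^2$.

*Case $k\in\{-1,0\}$.* Here $n_k=-tU+e$ with $\sigma/2\le t\le1$ and $\|e\|\le3\epsilon$. Let $z$ be $0$ or one of the points $y_j$ with $k<j\le N$. By (12), $\langle U,z\rangle\ge u_{k+1}+\sigma/6$. We also have $\langle U,x_{k+1}\rangle\le u_{k+1}+\epsilon$ and $\|z-x_{k+1}\|\le5$. Therefore
$$\langle n_k,z-x_{k+1}\rangle\le-\sigma^2/12+16\epsilon\le-\sigma^2/24,$$
which gives both claims.

*Case $1\le k\le N-2$.* By Lemma B.1(ii), $\langle n_k,U\rangle\le0$. Since $u_{k+1}\le0$, we get $\langle n_k,x_{k+1}\rangle\ge\langle\bar n_k,w_{k+1}\rangle\ge cs^2$. For $j>k$, parts (i) and (iii) of that lemma give
$$\langle n_k,y_j-x_{k+1}\rangle=\langle\bar n_k,\bar y_j-w_{k+1}\rangle+(u_{j+1}-u_{k+1})\langle n_k,U\rangle\le0.$$

*Case $k=N-1$.* Here $x_N=U=w_N$, so $\langle n_k,x_N\rangle\ge cs^2$. Also
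$$\langle n_k,y_N-x_N\rangle=\langle\bar n_k,\bar y_N\rangle-(1-u_{N+1})\langle\bar n_k,w_N\rangle\le0.$$

*Case $k=N$.* There is no condition (b). By (12), $\langle n_N,x_{N+1}\rangle\ge p(1-p)$.

The bound $\|n_k\|\ge c\sqrt s$ follows from Lemma B.1(iv) when $1\le k\le N-1$. In the other cases we have shown that $\langle n_k,x_{k+1}\rangle\ge c$, so $\|n_k\|\ge c/2$.

Finally, let $1/s\le k\le N$. Then $\|y_k-y_{k-1}\|\le6\sqrt s+\beta^{1/s}$. If $s\ge1/16$, the last term is at most $1\le4\sqrt s$. Otherwise $\beta<1/2$, and it is at most $2^{-1/s}\le s$. This proves (d). ∎

### B.3 Realization by a Smooth Strongly Convex Function

**Lemma B.3.** Let $0<\tau\le1$. Suppose that the data $(y_k,n_k,\Delta_k)$, $k=1,\dots,m$, satisfy
$$\|y_k\|\le5,\qquad\tau\le\|n_k\|\le5,\qquad\tau\le\Delta_k\le1,\qquad\langle n_k,y_k-n_k\rangle\ge\tau.$$
Put
$$\ell_k(x)=\Delta_k\Big(1+\frac{\langle n_k,x-y_k\rangle}{\|n_k\|^2}\Big),$$
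and suppose that $\ell_k(y_j)\le\Delta_j/2$ for all $j\ne k$. Then there is a smooth strongly convex $f$ with $x^*=0$, $f^*=0$ and $\kappa\le Cm\tau^{-6}$, such that $T(y_k)=y_k-n_k$ and $T$ is $\frac16$-Lipschitz near each $y_k$.

*Proof.* Let $\mu=\tau^2/2000$ and $\eta_k=\|n_k\|^2/\Delta_k\in[\tau^2,25/\tau]$. Let $P_k$ be the orthogonal projection onto $n_k^\perp$. The Huber function
$$\psi_k(z)=\max_{\|u\|\le\mu}\Big\{\langle u,z\rangle-\frac{\eta_k}2\|u\|^2\Big\}$$
is convex, $\mu$-Lipschitz and $\eta_k^{-1}$-smooth. Near $0$ it equals $\|z\|^2/(2\eta_k)$. Set $h_0=0$ and
$$h_k(x)=\ell_k(x)+\psi_k(P_k(x-y_k))-\mu\langle y_k,x\rangle+\frac\mu2\|y_k\|^2.$$
Each $h_k$ is convex, $(2/\tau)$-Lipschitz and $\tau^{-2}$-smooth. For $k\ge1$ we have $|h_k-\ell_k|\le50\mu$ on the ball $\|x\|\le5$.

Define a smoothed maximum by
$$\Phi(t)=\max_\pi\Big\{\langle\pi,t\rangle+\frac\mu2(1-\|\pi\|^2)\Big\},$$
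where $\pi$ ranges over the probability simplex in $\mathbb R^{m+1}$. The function $\Phi$ is convex and nondecreasing in each coordinate. Its gradient is the projection of $t/\mu$ onto the simplex, so it is $\mu^{-1}$-Lipschitz. If $t_i\ge t_j+\mu$ for all $j\ne i$, then $\Phi(t)=t_i$. Let
$$f(x)=\frac\mu2\|x\|^2+\Phi\big(h_0(x),\dots,h_m(x)\big).$$
This function is $\mu$-strongly convex. By the chain rule it is $L$-smooth with $L=\mu+\tau^{-2}+4m/(\mu\tau^2)$. Hence $\kappa\le Cm\tau^{-6}$.

At the origin, $\ell_k(0)\le-\tau/\eta_k\le-80\mu$, so $h_k(0)\le-30\mu$ for $k\ge1$. Thus $f=\frac\mu2\|x\|^2$ near $0$, which gives $x^*=0$ and $f^*=0$.

At $y_k$, the piece $h_k$ exceeds every other piece by at least $\Delta_k/2-100\mu>\mu$. So near $y_k$,
$$f(x)=\ell_k(x)+\frac1{2\eta_k}\|P_k(x-y_k)\|^2+\frac\mu2\|x-y_k\|^2.$$
In particular $f(y_k)=\Delta_k$ and $\nabla f(y_k)=n_k/\eta_k$. The Polyak step size at $y_k$ is therefore $\eta_k$, and $T(y_k)=y_k-n_k$.

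The map $T$ is continuously differentiable near $y_k$. Its Jacobian at $y_k$ is
$$P_k-\eta_k(2P_k-\mathrm{Id})\nabla^2f(y_k)=-\eta_k\mu\,(2P_k-\mathrm{Id}),$$
because $\nabla^2f(y_k)=P_k/\eta_k+\mu\,\mathrm{Id}$. This matrix has norm $\eta_k\mu\le1/80$, and the Lipschitz claim follows by continuity. ∎

**Proof of Theorem 4.6.** Take the loop of Lemma B.2 and let $\nu=\min_k\|n_k\|\ge c\sqrt s$. Define the function values by
$$\Delta_{-2}=1,\qquad\Delta_k=\frac{\Delta_{k-1}}{2\,(1+\|y_k-y_{k-1}\|/\nu)}\quad(-1\le k\le N).$$
We apply Lemma B.3 to the $N+3$ indices $-2,\dots,N$. For $j>k$, property (b) gives $\ell_k(y_j)\le0$. For $j<k$,
$$\ell_k(y_j)\le\Delta_k\Big(1+\frac{\|y_j-y_k\|}\nu\Big)\le\Delta_k\prod_{i=j+1}^k\Big(1+\frac{\|y_i-y_{i-1}\|}\nu\Big)\le\frac{\Delta_j}2.$$

By (a) and (d), the ratio $\Delta_{k-1}/\Delta_k$ is at most $C/\sqrt s$ for $k<1/s$ and at most $C$ otherwise. Hence
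$$\ln(1/\Delta_N)\le C\big(s^{-1}\ln(1/s)+N\big)\le C/s^2.$$
Together with (a) and (c), this shows that Lemma B.3 applies with $\ln(1/\tau)\le C/s^2$. The resulting function has $\ln\kappa\le C/s^2$ and $d=N+1\le C/s^2$.

We have $T(y_k)=x_{k+1}$ for $-2\le k\le N$, and also for $k=-3$ by (a). The loop is therefore an orbit of (1). By (c), both $\langle n_k,x_{k+1}\rangle$ and $\langle n_k,y_k\rangle$ are positive, so none of its points equals $x^*=0$.

Choose $\rho>0$ such that $T$ is $\frac16$-Lipschitz on the ball of radius $3\rho$ around each $y_k$. Suppose that two consecutive iterates of a run are within $e\le\rho$ of two consecutive points of the loop. Then the query point has error at most $3e$, and the next iterate has error at most $e/2$. The run therefore converges to the loop. Since $x_{-2}=x_{-1}$, this applies to every run started from rest within distance $\rho$ of that point. ∎

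## C. Proof of Section 4.3

**Proof of Theorem 4.8.** If $\beta\ge1/2$, Theorem 4.6 gives a non-convergent periodic run with a condition number bounded by an absolute constant. Multiplying $f$ by a positive number does not change $T$, so the claim follows in this case.

Let $\beta\le1/2$ and $f(u,u')=\frac12(u^2+\kappa u'^2)$. Write
$$x_k=\big(\alpha_k,\ (-1)^k\gamma_k/\sqrt\kappa\big),\qquad y_k=b_k\big(1,\ (-1)^kt_k/\sqrt\kappa\big).$$
Start from rest with $\alpha_1=b_1=1$ and $\gamma_1=t_1\in\mathcal J:=[1/12,5]$. Define
$$\eta(t)=\frac{1+t^2}{2(1+\kappa t^2)},\qquad\varphi(t)=(\kappa\eta(t)-1)t.$$
The iteration becomes
$$\alpha_{k+1}=(1-\eta(t_k))b_k,\qquad\gamma_{k+1}=b_k\varphi(t_k),\qquad t_{k+1}=\frac{b_k}{b_{k+1}}\Big((1+\beta)\varphi(t_k)+\beta\frac{\gamma_k}{b_k}\Big).$$

On $\mathcal J$ we have $\eta\le\epsilon:=75/\kappa$, and $\varphi(t)\to(1/t-t)/2$ uniformly as $\kappa\to\infty$. For large $\kappa$, it follows that $\epsilon\le1/12$ and
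$$-2.5\le\varphi\le6\ \text{ on }\mathcal J,\qquad\varphi(1/12)\ge5.9,\qquad\varphi(5)\le-2.3.$$

Suppose that $t_1,\dots,t_k\in\mathcal J$. Since $b_j/\alpha_j=1-\beta(\alpha_{j-1}/\alpha_j-1)$, induction gives
$$1-3\epsilon\le\frac{b_j}{\alpha_j}\le1\quad(j\le k+1),\qquad1-4\epsilon\le\frac{\alpha_{j+1}}{\alpha_j}\le1\quad(j\le k). \tag{13}$$
In particular, $b_j/b_{j+1}=1+O(1/\kappa)$ uniformly in $j\le k$ and $\beta$. For large $\kappa$ this gives $\gamma_k/b_k\in[-2.6,6.1]$. The recursion for $t_{k+1}$ then shows that
$$t_k=1/12\ \Longrightarrow\ t_{k+1}>5,\qquad t_k=5\ \Longrightarrow\ t_{k+1}<0.$$

We now construct nested compact intervals $\mathcal J=\mathcal I_1\supseteq\mathcal I_2\supseteq\cdots$ of starting values. On $\mathcal I_k$, all of $t_1,\dots,t_k$ will lie in $\mathcal J$, and $t_k$ will take both endpoint values of $\mathcal J$. Given $\mathcal I_k$, the function $t_{k+1}$ is continuous on it and takes values on both sides of $\mathcal J$. The intermediate value theorem therefore provides $\mathcal I_{k+1}$.

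For $t_1\in\bigcap_k\mathcal I_k$, the bounds (13) hold for all $k$. Hence
$$\|x_k-x^*\|\ge\alpha_k\ge(1-300/\kappa)^{k-1}.\qquad∎$$
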